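# Worst-Case Admissible Error of Generalized Value Iteration for Euler-Sampled Nonlinear Systems in Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the accuracy needed in each step of undiscounted generalized value iteration is determined for nonlinear systems in normal form. The systems have largest relative degree $r\ge2$, have $C^2$ data with standard growth bounds, and are discretized by Euler's method with a small period $h$. The optimal performance index function need not be convex or differentiable. The relative approximation errors, of size at most $\epsilon$, may depend arbitrarily on the state and the iteration. Known criteria give bounded iterates for $\epsilon$ of order $h$ and stability for $\epsilon$ of order $h^2$. It is proved that the worst-case threshold over this class is $h^\alpha$, where $\alpha=2-1/(2r-1)$. If $\epsilon/h^\alpha$ is small, every sufficiently late control law is stabilizing and nearly optimal on a prescribed bounded set. Errors of size $Ch^\alpha$ can destroy near-optimality whenever the continuous-time optimal cost has a kink in an actuated direction at a state where an output of relative degree $r$ is moving. For every $r\ge2$, a smooth system is constructed for which they can also destroy stability.

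**Keywords:** Adaptive dynamic programming, value iteration, approximation error, nonlinear system, optimal control.

## 1. INTRODUCTION

Adaptive dynamic programming (ADP), which goes back to Werbos [1977], replaces the exact recursion of dynamic programming by a recursion between function approximators. Each step commits an error, and later steps inherit it. A basic question is how accurate the steps must be for the resulting control law to work.

Convergence of exact value iteration for undiscounted nonlinear systems was studied by Al-Tamimi et al. [2008], and relative errors by Lincoln and Rantzer [2006]. Wei and Liu [2014] allowed an arbitrary positive semi-definite initial function and posed the problem of designing the admissible error. For a system sampled with period $h$, their criterion admits relative errors of order $h$. It bounds the iterates but does not address the closed loop. The a priori stability conditions of Heydari [2014, 2018] require, in the same scaling, errors of order $h^2$.

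The second order corresponds to the classical factor $(1-\gamma)^{-2}$ for a discount factor $\gamma$ (Bertsekas and Tsitsiklis [1996]), which is tight for general Markov decision processes (Scherrer and Lesner [2012]). It also appears in recent work on policy iteration (Kim et al. [2026]). Postoyan et al. [2019] proved practical stability under general assumptions. Granzotto et al. [2026] analyzed stopping criteria for exact iterations and left approximation errors for future work. These results do not tell which accuracy a nonlinear plant really needs, particularly when its optimal feedback is discontinuous.

In this paper, the question is answered for Euler-sampled systems in normal form with largest relative degree $r\ge2$, under Assumption 1 below and for small $h$. First, the difference of successive iterates, which is the quantity in the stopping test of Wei and Liu [2014], is estimated. The estimate is sharp in order for every system in the class. Second, errors below a small multiple of $h^{2-1/(2r-1)}$ are shown to give stability and near-optimality on bounded sets. Third, this order is shown to be necessary for guaranteed near-optimality when the optimal cost has a kink of the type specified in Theorem 4. Finally, a system is constructed for which it is necessary for guaranteed stability. For fully actuated mechanical systems in the class, the worst-case threshold is thus $h^{5/3}$.

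## 2. PROBLEM FORMULATION

Consider the system in normal form

$$y_j^{(r_j)}=v_j,\quad j=1,\dots,m,\qquad v=a(x)+b(x)u, \tag{1}$$

where $u\in\mathbb R^m$ and the state $x\in\mathbb R^n$ lists the derivatives $y_j^{(l)}$, $0\le l<r_j$. We write (1) as $\dot x=Ax+Bv$ and suppose that $r=\max_j r_j\ge2$. The discrete-time system and the utility function are

$$x_{k+1}=F(x_k,u_k)=x_k+h(Ax_k+Bv_k), \tag{2}$$

$$U(x,u)=h\big(q(x)+|u|^2\big)=hL(x,v),\qquad L(x,v)=q(x)+|b(x)^{-1}(v-a(x))|^2. \tag{3}$$

**Assumption 1.** The functions $a,b,q$ are $C^2$, the matrix $b(x)$ is invertible, and for some $\Lambda$ and all $x$,
$$|a(x)|\le\Lambda|x|,\qquad |b(x)|+|b(x)^{-1}|\le\Lambda,\qquad \Lambda^{-1}|x|^2\le q(x)\le\Lambda|x|^2 .$$

This assumption holds throughout, and $R>0$ is an arbitrary radius. Positive constants $c,C$ may depend on the system, on $R$, and on other data fixed in a statement. They never depend on $h$, the initial function or the errors. The period $h$ is always sufficiently small in terms of the same data.

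The function $L$ is comparable to $|x|^2+|v|^2$. For $|x|\le R$, differentiation gives

$$|L_v|\le C(|x|+|v|),\qquad |L_x|\le C(|x|+|v|+|v|^2), \tag{4}$$

$$c|\xi|^2-C(1+|v|^2)|z|^2\le D^2L(x,v)[(z,\xi),(z,\xi)]\le C|\xi|^2+C(1+|v|^2)|z|^2. \tag{5}$$

Let $J^*(x)$ be the infimum of $\sum_{k\ge0}U(x_k,u_k)$ with $x_0=x$, and let $J^{\hat u}(x)$ be this sum under a feedback law $\hat u$. Bellman's equation is $J^*=TJ^*$, where
$$TV(x)=\inf_u\{U(x,u)+V(F(x,u))\}.$$

We call $v$ the *input*, and a solution $(x_k,v_k)$ of (2) a *path*. Paths of a given length form a vector space, and we put $\|v\|^2=h\sum_k|v_k|^2$. The coordinate $y_j^{(l)}$ has *depth* $r_j-l$. Let $x^{[l]}$ collect the coordinates of depth $l$, and define
$$Px=x^{[r]},\qquad |d|_\tau=\sum_{l=1}^r\tau^{1/2-l}|d^{[l]}|.$$
Since $r\ge2$, we have $PB=0$. Thus $PAx$ is the velocity of the outputs of relative degree $r$.

## 3. ADMISSIBLE APPROXIMATION ERRORS OF GENERALIZED VALUE ITERATION

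### 3.1 Derivation of the Basic Inequalities

Let $\hat V_0=\Psi$ be any function with $0\le\Psi(x)\le\beta|x|^2$. A sequence of functions $\hat V_i$ and control laws $\hat u_i$ is an *$\epsilon$-run* if, for all $i$ and $x$,

$$\begin{aligned}
&(1-\epsilon)T\hat V_i(x)\le\hat V_{i+1}(x)\le(1+\epsilon)T\hat V_i(x),\\
&U(x,\hat u_i(x))+\hat V_i(F(x,\hat u_i(x)))\le(1+\epsilon)T\hat V_i(x).
\end{aligned} \tag{6}$$

This is a two-sided form of the error model of Wei and Liu [2014]. The law $\hat u_i$ is *exactly greedy* if it attains the infimum in $T\hat V_i$. Put

$$\delta=\frac{\epsilon}{h},\qquad \alpha=2-\frac1{2r-1},\qquad \Theta=\Big(\frac{\epsilon}{h^\alpha}\Big)^{1-\frac1{2r}}=\frac{\delta}{h}\Big(\frac h{\sqrt\delta}\Big)^{1/r}. \tag{7}$$

The first lemma is a discrete form of the known cost of fast steering (Seidman [1988]).

**Lemma 1.** Let $N\ge1$ and $\tau=hN\le2$.

(a) If $N\ge2r$, then for every $d$ there is a path $(z_k,\xi_k)$, linear in $d$, with $z_0=d$, $z_N=0$ and $|\xi_k|\le C\tau^{-1/2}|d|_\tau$.

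(b) Every path $(z_k,\xi_k)$ of $N$ steps with $z_N=0$ satisfies
$$\max_k|z_k|^2\le C\tau\|\xi\|^2,\qquad |Pz_0|^2\le\tau^{2r-1}\|\xi\|^2.$$

**Proof.** (a) Consider one chain of integrators, of length $p$, with initial values $d_0,\dots,d_{p-1}$. A scalar sequence $y_k$ generates a path with states $h^{-l}\Delta^ly_k$, $l<p$, and input $h^{-p}\Delta^py_k$, where $\Delta$ is the forward difference. Fix a smooth $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and take
$$y_k=\chi(k/N)\sum_{l<p}\binom kl h^ld_l.$$
This path has the required endpoints. As a function of $k/N$, the right side has $p$th derivative bounded by $C\sum_l\tau^l|d_l|\le C\tau^{p-1/2}|d|_\tau$. The input is at most $\tau^{-p}$ times this bound.

(b) We have $z_k=-h\sum_{l=k}^{N-1}(I+hA)^{k-l-1}B\xi_l$. These matrix powers are bounded, and
$$|P(I+hA)^{-l-1}B|=h^{r-1}\binom{l+r-1}{r-1}\le\tau^{r-1}.$$
Both claims follow from the Cauchy–Schwarz inequality. ∎

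The *planned path of $(i,x)$* starts at $x_0=x$ and uses $u_k=\hat u_{i-1-k}(x_k)$. It differs from the closed-loop trajectory, which uses a single law. The next lemma uses the argument of Lincoln and Rantzer [2006].

**Lemma 2.** We have $c|x|^2\le J^*(x)\le C|x|^2$. There is $c_0\in(0,1)$ such that, if $\delta\le c_0$ and $i\ge i_0=\lceil Ch^{-1}\ln((2+\beta)/\delta)\rceil$, every $\epsilon$-run satisfies

$$|\hat V_i-J^*|\le C\delta J^*\le J^*/2, \tag{8}$$
$$\hat V_{i+1}(x)\le U(x,u)+\hat V_i(F(x,u))+C\epsilon|x|^2\quad\text{for all }u, \tag{9}$$
$$\hat V_{i+1}(x)\ge U(x,u)+\hat V_i(F(x,u))-C\epsilon|x|^2\quad\text{for }u=\hat u_i(x). \tag{10}$$

For $N\le i-i_0$, the first $N$ steps of the planned path of $(i,x)$ satisfy

$$\max_k|x_k|+\|v\|\le C|x|. \tag{11}$$

**Proof.** Lemma 1 with $\tau\in[1,2]$ gives the upper bound on $J^*$. For the lower bound, sum $|x_k|^2-|x_{k+1}|^2\le CU(x_k,u_k)$ along a path of finite cost, which must tend to zero.

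Hence $U(x,u)\ge\lambda hJ^*(x)$ for some $\lambda>0$. The identity
$$U+(1\pm\theta)J^*\circ F=(1\pm\theta)(U+J^*\circ F)\mp\theta U$$
shows that $T$ multiplies an upper relative deviation $\theta\ge0$ from $J^*$ by at most $1-\lambda h$. The same holds for a lower deviation $\theta\in[0,1]$. For $\epsilon\le\lambda h/2$, both deviations of the run therefore obey
$$\theta_{i+1}\le(1-\lambda h/2)\theta_i+\epsilon.$$
This proves (8). Then $T\hat V_i\le C|x|^2$, and (6) gives (9) and (10).

For small $c_0$, the error term in (10) is at most $U/2$. Summation gives $\hat V_{i-k}(x_k)+\frac12\sum_{l<k}U(x_l,u_l)\le\hat V_i(x)$, and (11) follows. ∎

### 3.2 Properties of the Algorithm Below the Threshold

In this subsection, $\delta\le c_0$. By (8), successive iterates differ by $O(\delta)$. Comparing this with the utility, which is $O(h)$, gives the classical requirement $\epsilon=O(h^2)$. To improve it, we bound second differences, first in the state and then in the iteration index.

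**Lemma 3.** Let $N\ge2r$, $\tau=hN\le2$, $i\ge i_0+N$ and $|x|\le\rho\le R$. There is a linear functional $\ell$ with $|\ell(d)|\le C\rho|d|_\tau$ such that

$$\hat V_i(x+d)\le\hat V_i(x)+\ell(d)+C|d|_\tau^2+C\delta\tau\rho^2\qquad\text{whenever }|d|_\tau\le\rho. \tag{12}$$

**Proof.** Let $(x_k,v_k)$ be the planned path of $(i,x)$, and take $(z_k,\xi_k)$ from Lemma 1(a). By Lemma 1, $\max_k|z_k|+\|\xi\|\le C|d|_\tau$. The sum of the two paths starts at $x+d$ and ends at $x_N$. Apply (9) along this sum and (10) along the planned path. The terminal values cancel, so
$$\hat V_i(x+d)-\hat V_i(x)\le h\sum_{k<N}\big[L(x_k+z_k,v_k+\xi_k)-L(x_k,v_k)\big]+C\epsilon N\rho^2 .$$
Here $\epsilon N=\delta\tau$. Let $\ell(d)$ be the first-order Taylor term of the sum. By (4) and (11), $|\ell(d)|\le C\rho(\max|z_k|+\|\xi\|)$. By (5), the remainder is at most
$$C\|\xi\|^2+C\max|z_k|^2\,(\tau+\|v\|^2+\|\xi\|^2)\le C|d|_\tau^2. \qquad ∎$$

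The constant sequence $J^*$, with suitable laws, is an $\epsilon$-run for every $\epsilon>0$. Taking $\tau\in[1,2]$ and $\epsilon\to0$ in Lemma 3, we obtain, for $|x|,|x'|\le\rho\le R$,

$$|J^*(x)-J^*(x')|\le C\rho|x-x'|,\qquad J^*(x)+J^*(x')-2J^*\Big(\frac{x+x'}2\Big)\le C|x-x'|^2. \tag{13}$$

The key step compares a block of controls executed once with the same block executed twice and not at all.

**Lemma 4.** Let $s\ge1$ be an integer with $\sigma=hs\le\sqrt\delta$. For $i\ge i_0+3/h$ and $|x|\le R$,

$$\hat V_{i+s}(x)+\hat V_{i-s}(x)-2\hat V_i(x)\le C\delta\,(\sigma/\sqrt\delta)^{1/r}|x|^2. \tag{14}$$

**Proof.** Put $\rho=|x|$. Take the first $s$ steps of the planned path of $(i,x)$, with cost $\mathcal C$ and displacement $d=x_s-x$. By (10),

$$\hat V_i(x)\ge\mathcal C+\hat V_{i-s}(x_s)-C\delta\sigma\rho^2. \tag{15}$$

With (8) and (13), this gives $c\|v\|^2\le\mathcal C\le C\rho|d|+C\delta\rho^2$. From (2), $|d|\le C\sigma\rho+\sqrt\sigma\|v\|$. Hence
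$$\|v\|^2\le C(\sigma+\delta)\rho^2,\qquad |d|^2\le C\sigma(\sigma+\delta)\rho^2.$$
Also $|d^{[l]}|\le C\sigma\rho$ for $l\ge2$, because the input does not act directly on these coordinates.

Let $N$ be the least integer with $\tau=hN\ge(\sigma/\sqrt\delta)^{1/r}$. The last quantity lies in $[\sqrt h,1]$, so $N\ge2r$ and $\tau\le2(\sigma/\sqrt\delta)^{1/r}$. Put $d'=(I+hA)^sd-d$, so that $|d'|\le C\sigma|d|$. Using $\sigma\le\sqrt\delta\,\tau^r$ and $r\ge2$, we get

$$\begin{aligned}
|d|&\le C\sqrt\delta\,\tau\rho,\\
|d|_\tau&\le\tau^{-1/2}|d|+C\tau^{1/2-r}\sigma\rho\le C\sqrt{\delta\tau}\,\rho,\\
|d'|_\tau&\le C\tau^{1/2-r}\sigma|d|\le C\delta\tau\rho .
\end{aligned} \tag{16}$$

Now apply the inputs $v_0,\dots,v_{s-1}$ twice in succession from $x$. The second pass has states $x_k+(I+hA)^kd$ and ends at $x_s+d+d'$. By (4), its cost is at most
$$\mathcal C+C|d|(\sigma+\delta)\rho\le\mathcal C+C\delta\tau\rho^2.$$
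Therefore (9) gives
$$\hat V_{i+s}(x)\le2\mathcal C+\hat V_{i-s}(x_s+d+d')+C\delta\tau\rho^2.$$
By (15) and $x=x_s-d$, the left side of (14) is at most
$$\hat V_{i-s}(x_s+d+d')+\hat V_{i-s}(x_s-d)-2\hat V_{i-s}(x_s)+C\delta\tau\rho^2.$$
Apply Lemma 3 at $(i-s,x_s)$, with radius $C\rho$, to both displacements. The linear terms add up to $\ell(d')$. By (16), every resulting term is at most $C\delta\tau\rho^2$. ∎

**Theorem 1.** Let $h^3\le\epsilon\le c_0h$ and $i\ge i_1=\lceil Ch^{-1}\ln((2+\beta)/h)\rceil$. Every $\epsilon$-run satisfies

$$|\hat V_{i+1}(x)-\hat V_i(x)|\le Ch\Theta|x|^2\qquad(|x|\le R). \tag{17}$$

**Proof.** Choose the constant so that $i_1\ge i_0+4/h$. Let $f(s)$ be either $\hat V_{i+1-s}(x)$ or $\hat V_{i+s}(x)$, and put $g(s)=(f(0)-f(s))/s$. For $hs\le\sqrt\delta$, Lemma 4 and (7) give
$$g(s)-g(2s)=\frac{f(0)+f(2s)-2f(s)}{2s}\le Ch\Theta\,s^{1/r-1}|x|^2.$$
Let $s_*$ be the largest power of two with $hs_*\le\sqrt\delta$. Since $\delta\ge h^2$, we have $s_*\ge1$. By (8),
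$$g(s_*)\le C\delta\,(h/\sqrt\delta)|x|^2\le Ch\Theta|x|^2.$$
Sum over the powers of two $1\le s<s_*$. The series is geometric because $r\ge2$, so $g(1)\le Ch\Theta|x|^2$. The two choices of $f$ give the two signs in (17). ∎

**Theorem 2.** For every $R$ there is $c>0$ with the following property. If $h^3\le\epsilon\le ch^\alpha$, then for every $\epsilon$-run, every $i\ge i_1$ and every $|x_0|\le R$, the closed loop under $\hat u_i$ satisfies

$$|x_k|\le Ce^{-chk}|x_0|,\qquad J^{\hat u_i}(x_0)\le(1+C\Theta)J^*(x_0). \tag{18}$$

**Proof.** By (8), the set $\{x:\hat V_i(x)\le\hat V_i(x_0)\}$ lies in a ball of radius $CR$. On that ball, (10), Theorem 1 and $\delta\le\Theta$ give
$$(1-C\Theta)\,U(x,\hat u_i(x))+\hat V_i(F(x,\hat u_i(x)))\le\hat V_i(x).$$
Choose $c$ so that $C\Theta\le1/2$. The set is then invariant, and $\hat V_i$ decreases by a factor $1-ch$ at each step. Summing the inequality and using (8) proves the cost bound. ∎

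**Remark 1.** A run with $\epsilon<h^3$ is also an $h^3$-run. Perturbing a nearly optimal path is the standard route to semiconcavity (Cannarsa and Sinestrari [2004]), and the dyadic summation is that of Marchaud [1927]. Griffin-Pickering and Mészáros [2026] use the same anisotropic geometry to prove Hölder estimates, with an unspecified exponent, for Hamilton–Jacobi equations with rough sources. Here the exact exponent in the iteration index is needed, and Lemma 4 supplies it.

### 3.3 Sharpness of the Threshold

The *excess* of a path of $k$ steps is $\sum_{l<k}U(x_l,u_l)+J^*(x_k)-J^*(x_0)$. It is nonnegative and nondecreasing in $k$. The next lemma says that paths of small excess cannot merge quickly.

**Lemma 5.** There is $\tau_0>0$ with the following property. Suppose that two paths of $k$ steps, with $hk\le\tau\le\tau_0$, start at points $x',x''$ of norm at most $R$ and end at the same state. If both have excess at most $e\le1$, then
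$$|P(x'-x'')|^2\le C\tau^{2r-1}e.$$

**Proof.** The excess bound implies that the states and the norms $\|v\|$ of both paths are bounded. Write the paths as $(x_l\pm z_l,v_l\pm\xi_l)$, so that $z_k=0$. From the sum of their excesses subtract twice the excess of the midpoint path $(x_l,v_l)$, which is nonnegative. By (5), (13) and Lemma 1(b),
$$2e\ge c\|\xi\|^2-C\max_l|z_l|^2\ge(c-C\tau)\|\xi\|^2.$$
For small $\tau_0$, the second bound of Lemma 1(b) proves the claim. ∎

As in the example of Scherrer and Lesner [2012], errors will be placed at states that move with the iteration. Take finite sets $G_0,\dots,G_N$ of *marked* states on which $J^*\ge m_0>0$. Take $\mu>0$ with $\mu(N+1)\le m_0/2$, and a large index $i$.

By the proof of Lemma 2, exact steps from any $\Psi$ make the ratio of the iterates to $J^*$ tend uniformly to one. An arbitrarily small relative error then makes the iterate equal to $J^*$. We may thus arrange $\hat V_{i-N-1}=J^*$. Define

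$$\hat V_{i-k}=T\hat V_{i-k-1}-\mu\mathbf 1_{G_k},\qquad k=N,\dots,0, \tag{19}$$

and use exact steps afterwards. Since $T$ is monotone and commutes with adding constants, $T\hat V_{i-k-1}\ge m_0/2$ on $G_k$. So this is a $(2\mu/m_0)$-run. Its functions from (19) onward are nonnegative and lower semicontinuous, and the infima in $T$ are attained. Unrolling (19) gives

$$\hat V_i(x)-J^*(x)=\min\big\{\text{excess}-\mu\,\#\{k:x_k\in G_k\}\big\}, \tag{20}$$

where the minimum is over paths of $N$ steps from $x$. Every exactly greedy $\hat u_{i-1}(x)$ is the first control of a minimizing path.

**Theorem 3.** Fix any system satisfying Assumption 1 and any $x$ with $PAx\ne0$. Let $h^3\le\epsilon\le c_0h$. For every $\Psi$ and every sufficiently large $i$, some $\epsilon$-run satisfies
$$\hat V_{i+1}(x)-\hat V_i(x)\ge ch\Theta.$$

**Proof.** Let $N=\lfloor c_1(h/\sqrt\delta)^{1/r}/h\rfloor$ and $\tau=hN$, with $c_1$ small. An optimal path from $x$ satisfies $|x_k-x|\le C\sqrt\tau$ for $k\le N$, so $J^*(x_k)\ge m_0>0$. Use (19) with $G_k=\{x_k\}$ and $\mu=m_0\epsilon/2$. Then $\hat V_i(x)=J^*(x)-\mu(N+1)$.

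Consider a successor $x'=F(x,u)$ with $|x'-x|\le1$. It satisfies $|P(x'-x)|=h|PAx|$. A minimizer in (20) from $x'$ has excess at most $\mu(N+1)$, and
$$\tau^{2r-1}\mu(N+1)\le m_0\delta\tau^{2r}\le m_0c_1^{2r}h^2.$$
For small $c_1$, Lemma 5 prevents this minimizer from being in $G_k$ at step $k$. Hence $\hat V_i(x')=J^*(x')$.

All other controls have $U\ge c/h>J^*(x)$. Therefore $\hat V_{i+1}(x)=J^*(x)$, and the difference equals $\mu(N+1)\ge ch\Theta$. ∎

We next turn this effect into a failure of the closed loop. Let $W(x)=\inf\int_0^\infty L\,dt$ be the optimal cost of (1). It is comparable to $|x|^2$ and satisfies (13). The proofs are those given above, with integrals for sums, a nearly optimal trajectory for the planned path, and the Taylor polynomial in Lemma 1(a). The following consistency estimates are of a standard type (cf. Capuzzo Dolcetta and Ishii [1984]).

**Lemma 6.** Let $|x|\le R$.

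(a) If $U(x,u)\le R$, then $W(x)\le(1+Ch)U(x,u)+W(F(x,u))$.

(b) Some $u$ with $|u|\le C|x|$ satisfies $U(x,u)+W(F(x,u))\le W(x)+Ch^2|x|^2$.

(c) $|J^*(x)-W(x)|\le Ch$.

**Proof.** (a) Put $\rho=|x|+|u|$, so that $h\rho\le C\sqrt h$. Hold $u$ constant in (1) on $[0,h]$. Then $|x(t)-x|\le Ch\rho$, the cost is $U+O(h^2\rho^2)$, and $|x(h)-F(x,u)|\le Ch^2\rho(1+|u|)$. The relevant Lipschitz constant of $W$ is at most $C\min(1,\rho)$. The total error is thus at most $Ch^2\rho^2\le ChU$.

(b) Take a trajectory of cost at most $W(x)+h^2|x|^2$, and let $E=\int_0^h|u|^2dt$. The Lipschitz bound gives $E\le C|x|(h|x|+\sqrt{hE})$, so $E\le Ch|x|^2$. Hence $|x(t)-x|\le Ch|x|$ on $[0,h]$. The mean control $\bar u$ satisfies $|\bar u|\le C|x|$ and $|F(x,\bar u)-x(h)|\le Ch^2|x|$. Jensen's inequality proves (b) for $\bar u$.

(c) Summing (a) along an optimal path gives $W\le(1+Ch)J^*$. The controls in (b) satisfy $(1-Ch)U+W\circ F\le W$. They can therefore be iterated within a sublevel set of $W$, which gives $(1-Ch)J^*\le W$. ∎

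Call a pair $(x,v)$ *$K$-good* if $|x|+|v|\le K$ and
$$hL(x,v)+W(x+h(Ax+Bv))\le W(x)+Kh^2.$$
Errors of size $h^\alpha$ can choose among good inputs independently at states that are only one sampling step apart.

**Lemma 7.** Fix $K$. Let $(\bar x_j,\bar v_j)$ be finitely many pairs, each within distance $Kh$ of a $K$-good pair. Suppose that $|\bar x_j|\ge1/K$, and that $|P(\bar x_j-\bar x_{j'})|\ge h/K$ for $j\ne j'$. Then, for every $\Psi$ and every sufficiently large $i$, there is a $Ch^\alpha$-run in which every exactly greedy $\hat u_i$ applies the input $\bar v_j$ at $\bar x_j$ for all $j$.

**Proof.** Let $N\le1/h$. By Lemma 6(b), the good pair belonging to $j$ extends to a bounded path $(\tilde x_k,\tilde v_k)$ whose first $k$ steps cost at most $W(\tilde x_0)-W(\tilde x_k)+Ch^2k$. Let $\Gamma_j$ be the path from $\bar x_j$ with inputs $\bar v_j,\tilde v_1,\dots,\tilde v_{N-1}$. The two paths differ by $O(h)$ in state and input. We claim that, with $C_1$ independent of $N$ and $j$:

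(i) the excess of $\Gamma_j$ is at most $C_1h$;

(ii) a path of $k$ steps from $\bar x_j$ to $\Gamma_j(k)$ saves at most $C_1h^2k$ compared with $\Gamma_j$.

Claim (i) follows from (4), (13) and Lemma 6(c). For (ii), a cheaper path has cost $O(hk)$. Subtract from it the difference between $\Gamma_j$ and $(\tilde x,\tilde v)$. By (4), this changes its cost by $O(h^2k)$. The new path joins $\tilde x_0$ to $\tilde x_k$, so by Lemma 6(a) it costs at least $W(\tilde x_0)-W(\tilde x_k)-Ch^2k$. This proves (ii).

Now take
$$N=\lfloor c_1h^{1/(2r-1)}/h\rfloor,\qquad \mu=2C_1h/N,$$
so that $\mu$ is of order $h^\alpha$. Use (19), with $i+1$ in place of $i$, for $G_0=\emptyset$ and $G_k=\{\Gamma_j(k)\}_j$, $k\ge1$. All marked states have norm at least $1/(2K)$, so this is a $Ch^\alpha$-run.

Consider a minimizer in (20) from $\bar x_j$. By (i), the minimum is at most $-C_1h$. The minimizer therefore lies in $G_k$ at some step $k$, and its excess is at most $2C_1h$. If it met $\Gamma_{j'}$ at that step with $j'\ne j$, Lemma 5 would give $h^2/K^2\le Cc_1^{2r-1}h^2$. This is false for small $c_1$.

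Its first marked state is thus $\Gamma_j(k)$. If $k\ge2$, replace its first $k$ steps by those of $\Gamma_j$. By (ii), the objective decreases by at least $\mu(k-1)-C_1h^2k$, which is positive because $\alpha<2$. Hence $k=1$. Since $B$ is injective, the first input is $\bar v_j$. ∎

We say that $W$ has an *input kink* at $x^\circ$ if $s\mapsto W(x^\circ+sBe)$ is not differentiable at $s=0$ for some $e\in\mathbb R^m$.

We also use the following theorem of Bárány and Grinberg [1981]. If sets $S_j$ lie in the unit ball of $\mathbb R^d$ and each has $0$ in its convex hull, then there are $s_j\in S_j$ all of whose partial sums have norm at most $2d$.

**Theorem 4.** Suppose that $W$ has an input kink at a state $x^\circ$ with $PAx^\circ\ne0$. There are $C,\Delta_0>0$ such that the following holds for all small $h$, every $\Psi$ and every sufficiently large $i$. Some $Ch^\alpha$-run, with $\hat u_i$ exactly greedy, satisfies
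$$J^{\hat u_i}(x)\ge J^*(x)+\Delta_0$$
at a state $x$ with $|x-x^\circ|\le1$.

**Proof.** Define

$$H(x,p)=\min_v\{L(x,v)+p\cdot(Ax+Bv)\}=q+p\cdot(Ax+Ba)-\tfrac14|b^{\mathsf T}B^{\mathsf T}p|^2. \tag{21}$$

The minimizer $\kappa(x,p)$ is affine in $p$, and $H_p=Ax+B\kappa$. At a point of differentiability of $W$, letting $h\to0$ in Lemma 6(a) and (b) gives $H(x,\nabla W(x))=0$. At such points put $v^*(x)=\kappa(x,\nabla W(x))$. By semiconcavity, the pairs $(x,v^*(x))$ near $x^\circ$ are $K$-good for a fixed $K$.

*Step 1: a lossy trajectory along the kink.* Let $Z$ be a random vector with a smooth density that is positive exactly on the open unit ball. Put $W_h(x)=\mathbb E\,W(x+hZ)$. Near $x^\circ$ we have $|\nabla W_h|\le C$ and $D^2W_h\le CI$. By (21),
$$H(x,\nabla W_h(x))=\tfrac14\mathbb E\big|b(x)^{\mathsf T}B^{\mathsf T}\big(\nabla W(x+hZ)-\nabla W_h(x)\big)\big|^2+O(h).$$

At $x^\circ$ this is at least some $2\eta_0>0$ for all small $h$. Indeed, the functions $z\mapsto(W(x^\circ+hz)-W(x^\circ))/h$ converge uniformly on the unit ball to the directional derivative $W'(x^\circ;z)$. If the expectation tended to zero along a sequence, this limit would have a constant derivative in the direction $Be$, contradicting the kink.

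Solve $\dot X=H_p(X,\nabla W_h(X))$ backward from $X(t_*)=x^\circ$, and let $V=\kappa(X,\nabla W_h(X))$. Then $|\dot X|\le C$ and
$$\frac d{dt}H(X,\nabla W_h(X))=H_x\cdot\dot X+\dot X^{\mathsf T}D^2W_h\,\dot X\le C.$$
Choose $t_*=Mh\in[t_0/2,t_0]$, with $M$ an integer and $t_0$ small and independent of $h$. Then $H\ge\eta_0$ along $X$ on $[0,t_*]$, so

$$\int_0^{t_*}L(X,V)\,dt+W_h(X(t_*))-W_h(X(0))\ge\eta_0t_*. \tag{22}$$

We also take $t_0$ so small that $|X-x^\circ|\le1$ and $|PA(X-x^\circ)|\le|PAx^\circ|/4$.

*Step 2: rounding to good inputs.* For $0\le j<M$, let $S_j$ consist of the vectors $(v^*(x),L(x,v^*(x)))$, where $x$ ranges over the points of differentiability within $Ch$ of $X(jh)$. Average these vectors over $x=X(t)+hZ$, with $t$ uniform on $[jh,(j+1)h]$. The mean $(V_j,L_j)$ lies in the convex hull of $S_j$. Since $\kappa$ is affine in $p$ and $L$ is convex in $v$,
$$hV_j=\int_{jh}^{(j+1)h}V\,dt+O(h^2),\qquad hL_j\ge\int_{jh}^{(j+1)h}L(X,V)\,dt-Ch^2 .$$

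The Bárány–Grinberg theorem gives $(\bar v_j,\lambda_j)\in S_j$ such that all partial sums of $(\bar v_j-V_j,\lambda_j-L_j)$ are bounded by $C$. Let $\bar x_j$ be the path from $X(0)$ with inputs $\bar v_j$. Gronwall's inequality gives $|\bar x_j-X(jh)|\le Ch$, so its cost is at least $\int_0^{t_*}L(X,V)\,dt-Ch$. By (22) and Lemma 6(c), its excess is at least $\eta_0t_*-Ch\ge\eta_0t_0/4$.

Each increment $P(\bar x_{j+1}-\bar x_j)=hPA\bar x_j$ has component at least $h|PAx^\circ|/2$ along $PAx^\circ$. Thus the hypotheses of Lemma 7 hold, and the closed loop of the resulting run follows this path for $M$ steps. Take $x=\bar x_0$ and $\Delta_0=\eta_0t_0/4$. ∎

**Remark 2.** An input kink occurs whenever two continuous optimal inputs from $x^\circ$ have different initial values. Both values are zeros of the nonnegative function $v\mapsto L(x^\circ,v)+W'(x^\circ;Ax^\circ+Bv)$. Without an input kink, all supergradients of $W$ at $x^\circ$ have the same image under $B^{\mathsf T}$, and this function is strictly convex.

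**Remark 3.** Step 1 follows the mollification argument for the propagation of singularities (Cannarsa and Yu [2009]). It is known that measurement errors can make a discontinuous feedback chatter (Ledyaev and Sontag [1999]). In Theorem 4 the state is measured exactly, and the chattering comes from errors made during the iteration.

### 3.4 Summary of the Error Criterion

Fix a radius $R$ and an accuracy $\omega\in(0,1)$. For small $h$, Theorems 1 and 2 give the following design.

1. Choose any $\Psi$ with $0\le\Psi\le\beta|x|^2$. No stabilizing initial law is needed.
2. Keep the relative errors in (6) below $\epsilon=c\,\omega^{2r/(2r-1)}h^{\alpha}$.
3. Return $\hat u_i$ for any $i\ge i_1$.

Then $|\hat V_{i+1}-\hat V_i|\le\omega hq$ and $J^{\hat u_i}\le(1+\omega)J^*$ on the ball of radius $R$. By Theorem 3, the order in Step 2 cannot be enlarged for the first guarantee, for any system in the class. By Theorem 4, the power of $h$ cannot be improved for the second guarantee when $\omega$ is small, the system has a kink as in that theorem, and $R\ge|x^\circ|+1$.

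## 4. EXAMPLE STUDIES

The pendulum of Wei and Liu [2014] is (2) with $r=2$, $a(x)=-4.9\sin x_1-0.2x_2$, $b=1$ and $h=0.1$. It satisfies Assumption 1 for every positive definite quadratic $q$. As the period is refined, Theorem 2 admits errors $ch^{5/3}$ on any fixed ball, however large. For $h^3\le\epsilon\le ch^{5/3}$, the relative loss is $O(\epsilon^{3/4}h^{-5/4})$.

The second example shows that stability itself can be lost at the same order. For $r=2$ it is a point mass in three dimensions.

**Theorem 5.** For every $r\ge2$ there is a $C^\infty$ system satisfying Assumption 1, with $m=3$, $r_1=r_2=r_3=r$ and $b=I$, that has the following property. For all small $h$, every $\Psi$ and every sufficiently large $i$, some $Ch^\alpha$-run has an exactly greedy law $\hat u_i$ whose closed loop has a periodic orbit in $\{1/2\le|x|\le C\}$.

**Proof.** Write the outputs as $(\eta,y)\in\mathbb C\times\mathbb R$, and put $\zeta=y^{(r-1)}$. We arrange that two optimal trajectories leave each point of a circular motion, and that the mean of their initial inputs sustains this motion.

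*Step 1: the trajectories.* Let $p_0\ge0$ be smooth, even and positive exactly on $(-1,1)$, with $p_0(0)=1$. The solution of
$$\dot\zeta_*=\sqrt{\zeta_*^2+p_0(\zeta_*)},\qquad\zeta_*(0)=0,$$
reaches the values $1,2,3$ at times $t_1<t_2<t_3$. Choose smooth functions $y_*$ and $g$, positive for $t>0$ and both equal to $e^{-t}$ for large $t$, such that:

- $y_*^{(r-1)}=\zeta_*$ on $[0,t_3]$, with zero initial values of the lower derivatives;
- $g=1$ on $[0,t_2]$, and $\dot g<0$ on $(t_2,\infty)$.

Let $\gamma_\theta^\pm(t)$ be the state trajectory with outputs $(g(t)e^{\mathrm i(t+\theta)},\pm y_*(t))$. Fix $g_0\in(g(t_3),1)$ and set
$$O=\{|\eta|\ge g_0,\ |\zeta|\le1\},\qquad\Sigma=\{\gamma_\theta^\pm(t):t\ge t_1\}.$$
The trajectories lie in $O$ exactly for $t\le t_1$. The set $\Sigma$ is an embedded surface with boundary, on which $t$ and $\theta$ are locally restrictions of smooth functions of $x$. Indeed, $t$ is read from $\zeta$ for $t<t_3$ and from $|\eta|$ for $t>t_2$. The sign is read from $y$, and $\theta$ from $\arg\eta$.

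For large $t$ the trajectories solve the stable linear system
$$(d/dt+1-\mathrm i)^r\eta=0,\qquad(d/dt+1)^ry=0,$$
which corresponds to a feedback $v=K_0x$. Let $Q$ be a strict quadratic Lyapunov function for it, invariant under rotations of $\eta$ and the sign change of $y$. On these tails, $Q=Q_0e^{-2t}$ with a constant $Q_0>0$. Let $E$ be a sublevel ellipsoid of $Q$ so small that a neighborhood of $E$ misses $O$ and meets only the tails.

*Step 2: the system.* A partition of unity gives smooth functions $\phi$ and $S$ with the following properties.

- The feedback $\phi$ equals $(\mathrm i^r\eta,\zeta)$ on $O$ and outside a large ball. It equals $K_0x$ on $E$, and the input of $\gamma_\theta^\pm$ on $\Sigma$.
- The function $S$ has compact support. It equals $Q$ on $E$ and $Q_0e^{-2t}$ on $\Sigma$.

These prescriptions are compatible, since the input of $\gamma_\theta^\pm$ is $(\mathrm i^r\eta,\zeta)$ on $[t_1,t_2]$ and $K_0x$ on the tails. Put $f_0=Ax+B\phi$. Then $\nabla S\cdot f_0\le-c|x|^2$ on a neighborhood of the compact set $\Sigma\cup E$.

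Let $p_1\ge0$ be smooth, equal to $|x|^2$ for large $|x|$, and zero exactly on the union of $E$ and all the curves $\gamma_\theta^\pm$. Let $\psi\ge0$ be a smooth function of $|\eta|$, equal to $0$ for $|\eta|\le g(t_3)$ and to $1$ for $|\eta|\ge g_0$. For $M_0>0$, the function $p=\psi\,p_0(\zeta)+M_0p_1$ vanishes exactly on $\Sigma\cup E$. Define

$$L(x,v)=|v-\phi|^2+p-\nu\nabla S\cdot(Ax+Bv)=q+|v-a|^2, \tag{23}$$

where
$$a=\phi+\tfrac\nu2B^{\mathsf T}\nabla S,\qquad q=p-\nu\nabla S\cdot f_0-\tfrac{\nu^2}4|B^{\mathsf T}\nabla S|^2.$$
Outside the above neighborhood, $p\ge c|x|^2$. Everywhere, $|\nabla S|+|f_0|\le C|x|$ and $p\le C|x|^2$. Hence, once $M_0$ is fixed, Assumption 1 holds for small $\nu>0$.

*Step 3: optimality.* Trajectories of finite cost tend to zero. By (23), their cost is $\nu S(x(0))+\int(|v-\phi|^2+p)\,dt$. Such a trajectory from $\gamma_\theta^\pm(0)$ must reach the boundary of $O$. Inside $O$, the integrand is at least
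$$(\dot\zeta-\zeta)^2+p_0(\zeta)\ge2|\dot\zeta|\sqrt{\zeta^2+p_0(\zeta)}-\frac d{dt}\zeta^2.$$
If the boundary is first reached at $|\zeta|=1$, the integral is therefore at least
$$w_0=2\int_0^1\sqrt{\zeta^2+p_0(\zeta)}\,d\zeta-1.$$
Both $\gamma_\theta^+$ and $\gamma_\theta^-$ attain $w_0$.

Otherwise the trajectory crosses the layer $\{x\in O:|\eta|\le(1+g_0)/2\}$. There $p_1\ge c|x|\ge c|\dot\eta|$, so the integral is at least $cM_0(1-g_0)/2$. Choose $M_0$ so that this exceeds $w_0$. Then all $\gamma_\theta^\pm$ are optimal.

*Step 4: the periodic orbit.* Let $X(t)$ be the state with outputs $(e^{\mathrm it},0)$, and put $v_\pm(t)=(\mathrm i^re^{\mathrm it},\pm1)$. These are the initial state and inputs of the smooth optimal trajectories $\gamma_t^\pm$. Hence the pairs $(X(t),v_\pm(t))$ are $K$-good for a fixed $K$. Moreover, $\dot X=AX+B(v_++v_-)/2$.

Let $M=\lfloor2\pi/h\rfloor$. From $X(0)$, apply $v_+(jh)$ at even steps $j$ and $v_-(jh)$ at odd steps. The path stays within $O(h)$ of $X(jh)$, so $d=x_0-x_M=O(h)$. In the last $N=\lfloor1/h\rfloor$ steps, add the inputs that Lemma 1(a) gives for the initial state $-(I+hA)^{-N}d$. They are $O(h)$ and steer $0$ to $d$. We obtain an exactly closed path $(\bar x_j,\bar v_j)$ within $O(h)$ of good pairs.

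Along this path, $\eta_j=e^{\mathrm ijh}+O(h)$ and $\eta_{j+1}-\eta_j=\mathrm ihe^{\mathrm ijh}+O(h^2)$. Thus $\arg\eta_j$ makes one turn in increments $h+O(h^2)$, and the points $P\bar x_j$, $0\le j<M$, are at least $h/2$ apart. Lemma 7 makes this path a periodic orbit of $\hat u_i$. ∎

**Remark 4.** The failures in Theorems 4 and 5 do not depend on discontinuous iterates. Start from $\Psi=J^*$ and replace $\hat V_i$ by $T^{2r}\hat V_{i-2r}$ for $i\ge2r$. These functions are locally Lipschitz by Lemma 1(a). Since $T$ is monotone and $T(\theta V)\le\theta TV$ for $\theta\ge1$, they differ from $\hat V_i$ by a factor $1+O(\epsilon)$. With the same control laws, now greedy within the tolerance in (6), they form a $C\epsilon$-run.

## 5. CONCLUSION

In this paper, the worst-case admissible relative error of generalized value iteration is shown to be of order $h^{2-1/(2r-1)}$ for Euler-sampled systems in normal form with $r\ge2$ that satisfy Assumption 1. Below a small multiple of this order, all late control laws are stabilizing and nearly optimal on a prescribed bounded set, with no smoothness assumption on the optimal cost. At a large multiple of it, the stopping test can fail at any prescribed late iteration for every such system. Near-optimality can fail for every system with an input kink at a state where $PAx\ne0$, and stability can fail for a smooth example.

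The results are asymptotic in $h$, the constants have not been computed, and the lower bounds concern worst-case errors. Systems with zero dynamics and exact sample-and-hold models are not covered.
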